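# Minimax Rates for Linear Regression with Pairwise Comparisons Beyond Log-Concave Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Balakrishnan, Singh and Dubrawski showed that, for isotropic log-concave features, $n$ labels and enough accurate pairwise comparisons give a linear estimator with squared error about $1/n$ in any dimension $d$. We study how far this guarantee can be sharpened and extended. We assume isotropic features, bounded weights, standard Gaussian label noise and an unlimited unlabeled pool. On the Boolean cube, the minimax error is of order $\min(d,\log n)/n$ even with unlimited exact comparisons. For large $d$ and sufficiently large fixed moment bounds, the worst-case error with such comparisons is of order $(\log n)/n$ for sub-Gaussian features, and for independent features with $q>2$ moments. It is $(\log n)^2/n$ for sub-exponential features. Under a $q$-th moment bound in every direction it is $n^{-q/(q+1)}$, up to a factor $(\log n)^{1/(q+1)}$. For these classes, and for log-concave features, we also determine the effect of agnostic comparison noise and of a budget of $m$ comparisons. The budget contributes $\min(1,d/n)\,e^{-\Theta(m/d)}$, so the gains from labels and comparisons multiply. One algorithm gives all the upper bounds.**

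***Index Terms*—active learning, pairwise comparisons, regression, minimax lower bounds**

## I. Introduction

An annotator who cannot score an item reliably can often say which of two items scores higher. Xu et al. [1] showed how valuable such answers are for linear regression. Under an isotropic log-concave distribution, comparisons reveal the direction of the weight vector, and labels are needed only for its length. With $n$ labels, $m$ comparisons and comparison error rate $\nu$, their mean squared error (MSE) is at most of order

$$\frac1n+\log^2 n\,\exp\Big(-\frac{cm}{d\log^3(nd)}\Big)+\nu^2, \tag{1}$$

up to $\log\log$ factors. Labels alone give $d/n$.

Many features are not log-concave, with binary attributes as the simplest example. For such features, comparisons need not reveal the direction. On $\{-1,1\}^d$, all positive weight vectors that decay fast enough induce the lexicographic order, so only labels can tell them apart. This raises the question of how many parameters the labels must estimate once the comparisons have done all they can.

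We show that, under moment conditions, this number is bounded independently of $d$ but can grow with $n$. The growth rate depends on the tails of the features and on whether they are independent. In the setting of Section III, our contributions are as follows.

- We prove lower bounds that hold with unlimited exact comparisons and actively chosen labels. When $d$ is large, the labels must estimate order $\log n$ parameters on the Boolean cube. We construct sub-exponential features that leave order $\log^2 n$ parameters, and features with $q>2$ bounded moments that leave order $(n/\log n)^{1/(q+1)}$.
- We give an algorithm that matches the first two bounds up to constants and the third up to $(\log n)^{1/(q+1)}$. It needs no density, tolerates agnostic comparison noise, and labels only random points. For independent features, any bounded moment above the second suffices for the Boolean rate.
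- We determine the dependence on $m$ and $\nu$, up to constant factors and the constant in the exponent. For log-concave features, this replaces the middle term of (1) by $\min(1,d/n)e^{-cm/d}$ and shows that a term of this form is necessary.

## II. Related work

The closest results are those of [1] and its journal version [2]. Besides (1), the paper [1] proves a lower bound of order $1/n$, and a constant lower bound when $2m+n<d$. The paper [2] also treats nonparametric regression with a perfect ranking, where the label rate is $n^{-2/3}$ up to logarithms. Its lower bound uses a family of functions that share one ranking. We borrow that idea, but our families must be linear in features with prescribed moments.

For classification, comparisons have been studied on grids and under margin conditions [3], under $s$-concave distributions [4], and with noise [5]. The goal there is to infer signs, whereas we must estimate real values. Learning a linear utility from comparisons is studied in [6], and recovering a direction from a ranking of random points on a sphere in [7]. Our hard instances are ones where even the complete ranking does not identify the direction.

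Our comparison step follows the localization principle of margin-based active learning [8], with a perceptron-type update as in [9]. The new ingredient is a subspace, recomputed in each round, in which nearly tied points hardly differ. We spend the labels on that subspace and bound its dimension. Our heavy-tailed examples use the classical fact that $\ell_q^N$ has almost Euclidean subspaces of dimension of order $N^{2/q}$ [10].

## III. Problem Statement

Features are drawn from an isotropic distribution $P$ on $\mathbb R^d$, so $\mathbb EX=0$ and $\mathbb EXX^T=I$. We write $\|\cdot\|$ for the Euclidean norm and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. The unknown weights satisfy $\|w^*\|\le1$. As in [1], the unlabeled pool is unlimited. We model this by letting the learner know $P$, draw from it freely, and query any points of its support.

A label query at $x$ returns $Y=w^*\cdot x+\varepsilon$ with fresh noise $\varepsilon\sim\mathcal N(0,1)$. A comparison query at $(x,x')$ returns $Z\in\{-1,1\}$, drawn from a law that depends on the pair and is fixed before learning starts. The law may be deterministic. The comparison oracle is *admissible* for $w^*$ if, for independent $X,X'\sim P$,

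$$\Pr\big[Z\,w^*\cdot(X-X')<0\big]\le\nu .$$

Ties may be answered arbitrarily. We call the case $\nu=0$ *exact*.

By isotropy, the MSE of $\widehat w$ is $\mathbb E\|\widehat w-w^*\|^2$. For $n\ge1$, $m\ge0$ and $\nu\in[0,1]$, define

$$\mathcal M(P)=\inf_{\widehat w}\ \sup_{w^*,\ \text{admissible oracle}}\mathbb E\|\widehat w-w^*\|^2,\qquad \mathcal M(\mathcal P)=\sup_{P\in\mathcal P}\mathcal M(P).$$

The infimum is over randomized adaptive procedures using at most $n$ labels and $m$ comparisons. We write $b=\min(1,d/n)$ for the label-only rate.

We consider four classes of isotropic distributions, each with an associated quantity $\kappa$. Here $q>2$, $0<\alpha\le2$, and $u$ ranges over unit vectors.

| Class | Condition | $\kappa$ |
|---|---|---|
| $\mathcal{LC}$ | log-concave density | $1$ |
| $\mathcal I(q,L)$ | independent coordinates with $\lVert X_i\rVert_q\le L$ | $\log(en)$ |
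| $\mathcal S(\alpha,L)$ | $\lVert u\cdot X\rVert_p\le Lp^{1/\alpha}$ for all $p\ge2$ | $\log^{2/\alpha}(en)$ |
| $\mathcal H(q,L)$ | $\lVert u\cdot X\rVert_q\le L$ | $n^{1/(q+1)}$ |

The cases $\alpha=2$ and $\alpha=1$ are the sub-Gaussian and sub-exponential classes. Constants $c,C>0$ depend only on the class parameters $q,\alpha,L$ and may change from line to line.

Every class lies in some $\mathcal H(q',L')$ whose parameters do not depend on $d$. For $\mathcal{LC}$ see [11]. For $\mathcal I(q,L)$, symmetrization and Khintchine's inequality give $\|u\cdot X\|_q\le2\sqrt q\,L$.

## IV. Algorithm & Analysis

Suppose the current estimate $w$ has error $h=w^*-w$ with $\|h\|\le r$. We cut space into slabs on which $w\cdot x$ varies by much less than $r$. Comparing two points of one slab then tends to reveal the sign of $h\cdot(x-x')$. This is useful unless $h\cdot x$ is itself nearly constant on slabs, and we use labels for the directions where that happens.

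Formally, let $J$ be a finitely valued function of $w\cdot X$, and put

$$W_J=\mathbb E\,\mathrm{Cov}(X\mid J)\preceq I .$$

The *blind subspace* $S_J$ is spanned by the eigenvectors of $W_J$ with eigenvalue at most $\theta$. Here $\theta\le1/64$ is a positive absolute constant fixed in Appendix A.

The routine $\mathrm{Mean}_\delta$ is the estimator of Lugosi and Mendelson [12] with failure probability $\delta$. We write $\Pi_S$ for orthogonal projection onto $S$, and $\mathrm{clip}_B$ for truncation to $[-B,B]$. The constants $\eta,\lambda\in(0,1)$ and $B,C_0$, and the round counts $T_0,T$, are chosen in Appendix A.

---

**Algorithm 1** Regression with a Blind Subspace

**Input:** integers $0\le T_0\le T$. Start from $w_0=0$. For $t=0,\dots,T-1$:

1. Set $r_t=\lambda^t$ and $\delta_t=\lambda^{3(T-t)}/4$.
2. If $t<T_0$, set $S=\mathbb R^d$ and $\widehat g=0$. Otherwise get $(S,\widehat g)$ from Algorithm 2 with inputs $w_t$, $r_t$, $\delta_t$ and $m_t=\lceil C_0(d+T-t)\rceil$.
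3. Label $n_t=\lceil C_0(\dim S+T-t)/r_t^2\rceil$ fresh points from $P$. Let $\widehat a$ be $\mathrm{Mean}_{\delta_t}$ of the vectors $\mathrm{clip}_B(Y-w_t\cdot X)\,\Pi_SX$.
4. Let $F$ be the projection of $\widehat a+r_t\widehat g$ onto the centered ball of radius $3r_t$.
5. Let $w_{t+1}$ be the projection of $w_t+\eta F$ onto the unit ball.

**Output:** $\widehat w=w_T$.

---

**Algorithm 2** Slab-Comparison

**Input:** $w$, $r$, $\delta$ and a number of pairs $M$.

1. Partition $[-1/\eta,1/\eta]$ into $\lceil2/(\eta^2r)\rceil$ equal intervals, and treat its complement as one more cell. Let $J$ be the cell containing $w\cdot X$.
2. Independently $M$ times, draw $X\sim P$, draw $X'$ from $P$ conditioned on the cell of $X$, and query their comparison $Z$.
3. Let $\widehat g$ be $\mathrm{Mean}_\delta$ of the vectors $Z(X-X')$.

**Output:** $(S_J,\widehat g)$.

---

**Theorem 1.** *Let $P$ belong to one of the four classes, with the corresponding $\kappa$. For all $d,n,m,\nu$, there are $T_0,T$ for which Algorithm 1 uses at most $n$ labels and $m$ comparisons, and satisfies*

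$$\mathbb E\|\widehat w-w^*\|^2\le C\Big(\min\Big\{b,\ \frac{\kappa}{n}+\nu^2\Big\}+b\,e^{-cm/d}\Big)$$

*for every $\|w^*\|\le1$ and every admissible oracle.*

**Remarks.** (1) The proof uses only that the label noise is i.i.d., independent of the features, and has second moment at most one.

(2) The class affects the rate only through $\kappa$. In particular, the $\nu^2$ term of [1] survives for discrete and heavy-tailed features.

(3) Because of the factor $b$, the last term is at most $1/n$ once $m\ge Cd\log\min(n,d)$. For $n\ge d$, this budget does not grow with $n$.

(4) As $q$ decreases to $2$, the exponent $q/(q+1)$ approaches the exponent $2/3$ of nonparametric regression with a ranking [2].

*Proof Sketch.* The labels estimate $\Pi_Sh$. If most of $h$ lies outside $S$, then $h\cdot X$ varies within slabs, and $\mathbb E[Z(X-X')]$ has a large inner product with $h$. In either case, one step shrinks the error radius by a constant factor.

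At radius $r$ there are $N=O(1/r)$ cells, and the cell of $X$ nearly determines $\Pi_SX$. This limits the dimension of $S$. It is $O(\log N)$ for independent or sub-Gaussian features and $O(N^{2/q})$ under a $q$-th moment bound. The round needs about $\dim S/r^2$ labels, and equating this with $n$ gives $r^2\approx\kappa/n$. The full proof is in Appendix A. □

## V. Lower Bounds

Let $P_{\rm Bool}$ be uniform on $\{-1,1\}^d$, and let $P_{\rm box}\in\mathcal{LC}$ be uniform on $[-\sqrt3,\sqrt3]^d$. We first bound the error that no number of comparisons can remove.

**Theorem 2.** *The following bounds hold for all $d,n\ge1$ and every $m$, even when $\nu=0$.*

*(a) $\mathcal M(P_{\rm box})\ge c/n$.*

*(b) $\mathcal M(P_{\rm Bool})\ge c\min\{d,\log(en)\}/n$.*

*(c) If $L\ge L_0(\alpha)$, then $\mathcal M(\mathcal S(\alpha,L))\ge c\min\{d,\log^{2/\alpha}(en)\}/n$.*

*(d) If $L\ge L_0(q)$, then $\mathcal M(\mathcal H(q,L))\ge c\min\{d,(n/\log(en))^{1/(q+1)}\}/n$.*

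Part (a) is due to [1] and is included for completeness. Part (b) shows that (1) cannot be extended even to bounded, symmetric, independent features. Part (c) with $\alpha=1$ shows that keeping only the tail decay of log-concave distributions costs a factor $\log^2n$.

For (b), we perturb order $\log n$ leading weights of a lexicographic model without changing its order. For (c) and (d), the distribution depends on $n$. One feature takes order $N$ equally spaced values, and $k$ further features are functions of it that look like random signs in every direction. The first feature decides all comparisons, which leaves the other $k$ weights to the labels.

The next result concerns the comparison budget and the noise.

**Theorem 3.** *For $P\in\{P_{\rm box},P_{\rm Bool}\}$ and all $d,n,m,\nu$,*

$$\mathcal M(P)\ge c\big(b\,4^{-m/d}+\min\{b,\nu^2\}\big).$$

This holds however labels and comparisons are interleaved. Since $P_{\rm Bool}$ belongs to each of the last three classes when $L$ is large enough, Theorems 1–3 combine as follows.

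**Corollary 4.** *Fix $L$ sufficiently large in terms of $q$ or $\alpha$. For $\mathcal P=\mathcal{LC}$, $\mathcal I(q,L)$ or $\mathcal S(\alpha,L)$, and all $d,n,m,\nu$,*

$$c\Big(\min\Big\{b,\frac\kappa n+\nu^2\Big\}+b\,4^{-m/d}\Big)\le\mathcal M(\mathcal P)\le C\Big(\min\Big\{b,\frac\kappa n+\nu^2\Big\}+b\,e^{-cm/d}\Big).$$

*The same holds for the single distribution $P_{\rm Bool}$ with $\kappa=\log(en)$. For $\mathcal H(q,L)$ it holds with $\kappa$ divided by $\log^{1/(q+1)}(en)$ in the lower bound.*

For example, take log-concave features and exact comparisons, with $\min(n,d)$ large. Then order $d\log\min(n,d)$ comparisons are necessary and sufficient for worst-case MSE $O(1/n)$.

## VI. Discussion and Conclusion

In every class considered here, enough exact comparisons remove the dimension from the label complexity. Of the four classes, only the log-concave one always leaves a single scale for the labels to estimate. In the others, the worst-case number of remaining parameters grows with the accuracy sought.

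Two gaps remain in our bounds. We have not removed the factor $(\log n)^{1/(q+1)}$ for $\mathcal H(q,L)$, and we have not identified the best constant in the exponent of $e^{-\Theta(m/d)}$. Our analysis also keeps the label noise level fixed and treats unlabeled data as free. Vanishing label noise or a small pool may lead to different rates.

## Appendix

We use three published results. Their constants are absolute.

**Fact 1** ([11]). *Orthogonal projections of isotropic log-concave vectors are isotropic and log-concave on their range. An isotropic log-concave density on $\mathbb R^2$ is at least $c$ on the centered disc of radius $1/9$.*

**Fact 2** ([12]). *For $\delta\le1/4$ there is an estimator $\mathrm{Mean}_\delta$ with the following property. Given $M\ge C\log(1/\delta)$ i.i.d. vectors with covariance $\Sigma$, with probability at least $1-\delta$ its distance from their expectation is at most*

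$$C\sqrt{\big(\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\log(1/\delta)\big)/M}.$$

**Fact 3** ([13]). *If $f\ge0$ is convex and $K$-Lipschitz, and $\epsilon$ is a vector of independent uniform signs, then*

$$\Pr\big[\,|f(\epsilon)-\|f(\epsilon)\|_2|\ge t\,\big]\le Ce^{-ct^2/K^2}.$$

Fact 3 is usually stated around the median. Integrating that version shows that the median is within $CK$ of $\|f(\epsilon)\|_2$, which gives the form above.

### A. Proof of Theorem 1

We first bound the dimension of the blind subspace.

**Lemma 1.** *There is an absolute constant $\theta\in(0,1/64]$ such that, whenever $J$ is a function of $w\cdot X$ with at most $N$ values and $N\ge2$,*

$$\dim S_J\le\begin{cases}1,&P\in\mathcal{LC},\\ C\log N,&P\in\mathcal I(q,L),\\ C\log^{2/\alpha}N,&P\in\mathcal S(\alpha,L),\\ CN^{2/q},&P\in\mathcal H(q,L).\end{cases}$$

*Proof.* Write $k=\dim S_J$, $\Pi=\Pi_{S_J}$, $\pi_j=\Pr[J=j]$ and $\mu_j=\mathbb E[X\mid J=j]$. Cells of probability zero are ignored.

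*Log-concave features.* If $w=0$, then $W_J=I$ and $k=0$. Otherwise let $u\perp w$ be a unit vector. By Fact 1, the density of $(w\cdot X/\|w\|,\,u\cdot X)$ is bounded below on a fixed square. Integrating over that square gives

$$\mathbb E\big(u\cdot X-f(w\cdot X)\big)^2\ge c_0$$

for every function $f$, with $c_0>0$ absolute. Hence $u^TW_Ju\ge c_0$. Fix $\theta=\min(c_0/2,1/64)$. Then $S_J\cap w^\perp=\{0\}$, so $k\le1$.

*Moment conditions.* Since $I-W_J=\sum_j\pi_j\mu_j\mu_j^T$, we have $(1-\theta)k\le\sum_j\pi_j\|\mu_j\|^2$. For $p>2$, let $L_p=\sup_{\|u\|=1}\|u\cdot X\|_p$. Hölder's inequality in the direction of $\mu_j$ gives $\pi_j\|\mu_j\|\le L_p\pi_j^{1-1/p}$. Therefore

$$(1-\theta)k\le L_p^2\sum_j\pi_j^{1-2/p}\le L_p^2N^{2/p}.$$

Take $p=q$ for $\mathcal H(q,L)$, and $p=2+\log N$ for $\mathcal S(\alpha,L)$.

*Independent features.* Assume $k\ge1$. We have $\mathbb E\|\Pi(X-\mu_J)\|^2\le k/64$. So the disjoint events

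$$G_j=\{J=j,\ \|\Pi(X-\mu_j)\|^2\le k/32\}$$

have total probability at least $1/2$. For an independent copy $X'$ of $X$, the triangle and Cauchy–Schwarz inequalities give

$$\Pr\big[\|\Pi(X-X')\|^2\le k/8\big]\ge\sum_j\Pr[G_j]^2\ge\frac1{4N}. \tag{2}$$

We bound the same probability from above by a truncated version of a standard small-ball argument (cf. [15]). The vector $X-X'$ has the law of $(\epsilon_ia_i)_{i\le d}$, where $a_i=|X_i-X_i'|$ and the $\epsilon_i$ are independent uniform signs. Since $\mathbb Ea_i^2=2$ and $\|a_i\|_q\le2L$, there is $R=R(q,L)$ with $\mathbb E[a_i^2\mathbf 1\{a_i\le R\}]\ge1$.

Let $D=\mathrm{diag}(a_i\mathbf 1\{a_i\le R\})$. Then $\|\Pi D\|_F^2=\sum_i\Pi_{ii}D_{ii}^2$ is a sum of independent variables in $[0,R^2]$, and its mean is at least $k$. By Chernoff's bound, it is at least $k/2$ except with probability $e^{-k/(8R^2)}$.

Condition on $a_i$ for which this holds, and on the signs of the coordinates with $a_i>R$. The norm $\|\Pi(X-X')\|$ becomes $f(\epsilon)=\|\Pi D\epsilon+y\|$ for a fixed vector $y$. This function is convex and $R$-Lipschitz, and $\mathbb Ef^2\ge\|\Pi D\|_F^2\ge k/2$. By Fact 3, $\Pr[f\le\sqrt{k/8}]\le Ce^{-ck}$. Comparing with (2) gives $1/(4N)\le Ce^{-ck}$, so $k\le C\log N$. □

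From now on, let $(q,L)$ be parameters for which the class lies in $\mathcal H(q,L)$. Necessarily $L\ge1$. Set

$$\beta=\theta^{\frac{q-1}{q-2}}(2L)^{-\frac q{q-2}}\le\frac1{64},\qquad\eta=\frac\beta{27},\qquad\lambda=\sqrt{1-27\eta^2}.$$

Choose $B$ so large that $4/B^2+L(4/B^2)^{1/2-1/q}\le\eta$.

Consider one round with estimate $w$, radius $r\le1$ and subspace $S$. Write $h=w^*-w$ and $\Pi=\Pi_S$. Let $\Delta=X-X'$ for a pair drawn as in Algorithm 2. The means estimated in this round are

$$a=\mathbb E[\mathrm{clip}_B(Y-w\cdot X)\,\Pi X],\qquad g=\mathbb E[Z\Delta].$$

In a round without comparisons, put $g=0$. Call the round *successful* if $\|\widehat a-a\|\le\eta r$ and $\|\widehat g-g\|\le\eta$.

**Lemma 2.** *Suppose $\|w\|\le1$ and $\|h\|\le r$. If the round uses comparisons, suppose also that $\nu\le\eta^6r/4$. Then a successful round produces an estimate within $\lambda r$ of $w^*$.*

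*Proof.* We treat the labels and the comparisons separately, and then combine them.

*Labels.* Let $\psi(s)=\mathbb E\,\mathrm{clip}_B(s+\varepsilon)$ and

$$e(s)=s-\psi(s)+\psi(0)=\int_0^s\Pr[|t+\varepsilon|>B]\,dt .$$

Chebyshev's inequality gives $|e(s)|\le|s|\,(4/B^2+\mathbf 1\{|s|>B/2\})$. By isotropy, $\Pi h-a=\mathbb E[e(h\cdot X)\Pi X]$, and this vector has norm at most $\|e(h\cdot X)\|_2$. Also $\Pr[|h\cdot X|>B/2]\le4/B^2$. Hölder's inequality now yields

$$\|\Pi h-a\|\le r\big(4/B^2+L(4/B^2)^{1/2-1/q}\big)\le\eta r. \tag{3}$$

*Comparisons.* Both points of a pair have marginal law $P$, and they are independent given their common cell. Thus

$$\mathbb E\Delta\Delta^T=2W_J\preceq2I,\qquad\|g\|\le\sqrt2,\qquad\|h\cdot\Delta\|_q\le2L\|h\|.$$

There are $N\le4/(\eta^2r)$ cells. Let $\nu_j$ be the probability that two independent draws from $P$ both land in cell $j$ and are compared wrongly. Then $\nu_j\le\pi_j^2$ and $\sum_j\nu_j\le\nu$. The error probability on our pairs is therefore

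$$\sum_j\frac{\nu_j}{\pi_j}\le\sum_j\sqrt{\nu_j}\le\sqrt{N\nu}\le\eta^2 .$$

The outer cell also has probability at most $\eta^2$, by Chebyshev's inequality.

Outside these two events we have $|w\cdot\Delta|\le\eta r$ and $Z\,w^*\cdot\Delta\ge0$, so $Z\,h\cdot\Delta\ge-\eta r$. By Cauchy–Schwarz, the negative part of $Z\,h\cdot\Delta$ has expectation at most $\eta r+\sqrt2r\sqrt{2\eta^2}=3\eta r$. Hence

$$h\cdot g\ge\mathbb E|h\cdot\Delta|-6\eta r. \tag{4}$$

Next we claim that

$$\|\Pi h\|^2+r\,\mathbb E|h\cdot\Delta|\ge\beta\|h\|^2. \tag{5}$$

This is clear if $\|\Pi h\|^2\ge\|h\|^2/2$. Otherwise $V=h\cdot\Delta$ satisfies

$$\|V\|_2^2=2h^TW_Jh\ge2\theta\|h-\Pi h\|^2\ge\theta\|h\|^2 .$$

Hölder's inequality gives $\|V\|_2^2\le\|V\|_1^{(q-2)/(q-1)}\|V\|_q^{q/(q-1)}$. It follows that $\|V\|_1\ge\beta\|h\|$, which proves (5) because $r\ge\|h\|$.

*The step.* In a successful round, $\|\widehat a+r\widehat g\|\le(1+\sqrt2+3\eta)r\le3r$, so $F=\widehat a+r\widehat g$. By (3)–(5),

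$$h\cdot F\ge\beta\|h\|^2-9\eta r^2 .$$

In a round without comparisons, $\Pi=I$ and this inequality follows from (3) alone. Consequently

$$\|h-\eta F\|^2\le(1-2\eta\beta)\|h\|^2+18\eta^2r^2+9\eta^2r^2\le(1-27\eta^2)r^2 .$$

Projection onto the unit ball cannot increase the distance to $w^*$. □

*Proof of Theorem 1.* The vectors averaged for $\widehat a$ have covariance at most $B^2\Pi_S$, and those averaged for $\widehat g$ have covariance at most $2I$. Also $\log(1/\delta_t)\le C(T-t)$. By Fact 2, we can fix $C_0\ge1$ so that round $t$ succeeds with probability at least $1-2\delta_t$, given the past.

*Choice of rounds.* Let $A\ge16\eta^{-12}$ be a large constant and $c_1>0$ a small one. Let $T_0$ be the largest integer $t\ge0$ with $r_t^2\ge Ad/n$. Let $T_1$ be the largest with $r_t^2\ge A(\kappa/n+\nu^2)$. In either case take $0$ if there is no such $t$. Set

$$T=\max\big\{T_0,\ \min\{T_1,\ T_0+\lfloor c_1m/d\rfloor\}\big\}.$$

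Then $r_{T_0}^2\le A\lambda^{-2}b$ and $r_{T_1}^2\le A\lambda^{-2}(\kappa/n+\nu^2)$. Therefore

$$r_T^2\le C\big(\min\{b,\kappa/n+\nu^2\}+be^{-cm/d}\big). \tag{6}$$

If any round uses comparisons, then $T_0<T\le T_1$, and so

$$r_T^2\ge A(\kappa/n+\nu^2). \tag{7}$$

In particular, the noise condition of Lemma 2 holds in every such round.

*Error.* Initially $\|w^*-w_0\|\le r_0$. If all rounds succeed, Lemma 2 bounds the final error by $r_T$. If round $t$ is the first to fail, then $\|w^*-w_t\|\le r_t$. Each round $s\ge t$ increases the error by at most $3\eta r_s$, so the final error is at most $Cr_t$. Thus

$$\mathbb E\|\widehat w-w^*\|^2\le r_T^2+C\sum_{t<T}\delta_tr_t^2\le r_T^2\Big(1+C\sum_{j\ge1}\lambda^j\Big)\le Cr_T^2 .$$

With (6), this is the claimed bound. It remains to check the budgets, and we may assume $T\ge1$.

*Labels.* The constants in this paragraph do not depend on $A$. The definition of $T_0$ gives $\sum_{t<T_0}d/r_t^2\le Cn/A$.

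By (7), a comparison round has at most $4\eta^{-2}\sqrt{n/\kappa}$ cells. Lemma 1 then gives $\dim S\le C\kappa$ in all four classes. For $\mathcal H(q,L)$, this uses $(n/\kappa)^{1/q}=\kappa$. So the sum of $\dim S/r_t^2$ over comparison rounds is at most $C\kappa/r_T^2\le Cn/A$.

Finally, $r_T^2\ge A/n$ whether or not $T=T_0$, so $\sum_{t<T}(T-t)/r_t^2\le C/r_T^2\le Cn/A$. Altogether $\sum_tn_t\le Cn/A$, which is at most $n$ for large $A$.

*Comparisons.* If $T>T_0$, then (7) gives $r_{T_0}^2/r_T^2\le\lambda^{-2}d$. Hence $T-T_0\le1+C\log d\le Cd$. The number of comparisons is at most $Cd(T-T_0)\le Cc_1m$, which is at most $m$ for small $c_1$. □

### B. Proof of Theorem 2

All our lower bounds use the following lemma.

**Lemma 3.** *Let $E$ be a subspace of dimension $k\ge1$ with $\|\Pi_Ex\|^2\le3k$ on the support of $P$. Draw $w^*=\bar w+\zeta$, where $\bar w$ is fixed, $\zeta\sim\mathcal N(0,s^2\Pi_E)$ and $0<s^2\le1/n$.*

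*(i) Every adaptive procedure using only $n$ labels satisfies, for all $t>0$,*

$$\Pr\big[\|\widehat w-w^*\|\le ts\sqrt k\big]\le(4t)^k .$$

*(ii) Fix a comparison oracle that does not depend on $\zeta$. Suppose that, with probability at least $1/2$, we have $\|w^*\|\le1$ and this oracle is admissible for $w^*$. Then $\mathcal M(P)\ge ks^2/1024$ for every $m$.*

*Proof.* (i) The choice of each query depends on $\zeta$ only through earlier labels. So, given the transcript and the procedure's own randomness, $\zeta$ is Gaussian on $E$ with precision matrix

$$Q=s^{-2}I_E+\sum_i(\Pi_Ex_i)(\Pi_Ex_i)^T,$$

where the $x_i$ are the labeled points. Its trace is at most $4k/s^2$, so $\det Q\le(4/s^2)^k$. The posterior density is therefore at most $(2/(\pi s^2))^{k/2}$. A $k$-dimensional ball of radius $ts\sqrt k$ has volume at most $(2\pi et^2s^2)^{k/2}$. The product is $(4et^2)^{k/2}\le(4t)^k$.

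(ii) The learner can simulate the fixed oracle, so (i) applies. Take $t=1/16$. With probability at least $1/2-1/4$, the instance is allowed in the definition of $\mathcal M(P)$ and the squared error exceeds $ks^2/256$. Some allowed instance therefore has MSE at least $ks^2/1024$. □

In each part below, we apply (ii) to the oracle $Z=\mathrm{sign}(\bar w\cdot(x-x'))$, with $\mathrm{sign}(0)=1$.

*Proof of (a).* Take $\bar w=e_1/2$, $E=\mathrm{span}(e_1)$ and $s=1/(4\sqrt n)$. With probability at least $3/4$, $w^*$ is a positive multiple of $e_1$ of norm at most one. The oracle is then exact. □

*Proof of (b).* Take

$$\bar w=(3^{-1},\dots,3^{-d}),\qquad k=\min\{d,\,1+\lfloor\log_{36}n\rfloor\},\qquad s=\frac1{30\sqrt n},$$

and let $E$ be spanned by the first $k$ coordinates. Note that $k3^k\le6^k\le6\sqrt n$. By Markov's inequality, with probability at least $1/2$,

$$2\sum_i|\zeta_i|\le4ks<3^{-k}.$$

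On this event $\|w^*\|\le1$. Suppose $x,x'\in\{-1,1\}^d$ first differ in coordinate $i$. Then

$$|\bar w\cdot(x-x')|\ge2\Big(3^{-i}-\sum_{j>i}3^{-j}\Big)\ge3^{-i}.$$

If $i\le k$, this exceeds $|\zeta\cdot(x-x')|$. If $i>k$, then $\zeta\cdot(x-x')=0$. So $w^*$ and $\bar w$ induce the same strict order on the cube, and Lemma 3 gives $\mathcal M(P_{\rm Bool})\ge ck/n$. □

For (c) and (d) we need small point sets with controlled moments. The next lemma is a version of the random construction of Euclidean sections of $\ell_p^N$ (cf. [10]).

**Lemma 4.** *There are absolute constants $C_2,C\ge1$ with the following property. For $q>2$, $k\ge1$ and $N\ge C_2k$, there exist $\xi_1,\dots,\xi_N\in\mathbb R^k$ with $N^{-1}\sum_i\xi_i\xi_i^T=I$ and $\|\xi_i\|^2\le2k$, such that*

$$\Big(\frac1N\sum_i|u\cdot\xi_i|^p\Big)^{1/p}\le C\big(\sqrt p+\sqrt k\,N^{-1/p}\big) \tag{8}$$

*for all unit vectors $u$ and all $p\in\{q\}\cup\{2,3,\dots\}$.*

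*Proof.* Let $\Xi$ be an $N\times k$ matrix of independent uniform signs. For large $C_2$, the matrix $\Sigma=\Xi^T\Xi/N$ satisfies $\Sigma\succeq I/2$ with probability at least $3/4$ [14, Theorem 4.6.1].

For a unit vector $u$ and $p\ge2$, the map $\Xi\mapsto\|\Xi u\|_{\ell_p}$ is convex and 1-Lipschitz in the Frobenius norm. By Khintchine's inequality, its root mean square is at most $\sqrt p\,N^{1/p}$. By Fact 3, for a large absolute $C$ it exceeds $\sqrt p\,N^{1/p}+C\sqrt k$ with probability at most $1/(4k5^k)$.

Take a union bound over a $1/2$-net of the sphere of size at most $5^k$, and over $p=q$ and the integers $2\le p\le k$. Passing from the net to the sphere loses a factor of two. So, with probability at least $3/4$, the rows of $\Xi$ satisfy (8) for these $p$. For $p>k$ they satisfy (8) because each row has norm $\sqrt k\le\sqrt p$.

Fix a matrix for which both events hold, and multiply its rows by $\Sigma^{-1/2}$. This makes the second moment matrix the identity and increases the other bounds by at most a factor $\sqrt2$. □

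*Proof of (c) and (d).* For $d=1$, both follow from (b). Let $d\ge2$ and $\ell=\log(en)$. Choose

$$\text{for (c):}\quad k=\min\{d-1,\lfloor\ell^{2/\alpha}\rfloor\},\qquad N=\lceil C_2k\,e^{\ell/4}\rceil,$$

$$\text{for (d):}\quad k=\min\{d-1,\lfloor(n/\ell)^{1/(q+1)}\rfloor\},\qquad N=\lceil C_2k^{q/2}\rceil .$$

In both cases $k\ge1$, $N\ge C_2k$ and

$$N^2k\log(2N)\le Cn. \tag{9}$$

Take $\xi_1,\dots,\xi_N$ from Lemma 4, using $q=4$ in case (c).

*The distribution.* Let $U$ be uniform on $4N$ equally spaced points, symmetric about zero and scaled to have variance one. Then $|U|\le\sqrt3$, and the spacing is at least $\sqrt3/(2N)$. Match the $2N$ values of $|U|$ with the entries of the list $\xi_1,-\xi_1,\dots,\xi_N,-\xi_N$. Let $\xi$ be the entry matched with $|U|$. Define

$$X=(U,\ \xi,\ \epsilon_1,\dots,\epsilon_{d-k-1}),$$

where the $\epsilon_i$ are uniform signs, independent of each other and of $U$. We have $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=I$. Also $\mathbb E[U\xi]=0$, since $\xi$ is an even function of $U$. So $X$ is isotropic.

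*Its moments.* By (8), Khintchine's inequality and the triangle inequality,

$$\|u\cdot X\|_p\le C\big(\sqrt p+\sqrt k\,N^{-1/p}\big)$$

for unit $u$ and the exponents $p$ in Lemma 4. In case (d), $\sqrt k\,N^{-1/q}\le1$, so the law of $X$ lies in $\mathcal H(q,L_0(q))$. In case (c),

$$\sqrt k\,N^{-1/p}\le\ell^{1/\alpha}e^{-\ell/(4p)}\le(4p/\alpha)^{1/\alpha}.$$

Since $\sqrt p\le p^{1/\alpha}$, and real $p\ge2$ can be rounded up to an integer, the law lies in $\mathcal S(\alpha,L_0(\alpha))$.

*The weights.* Take $\bar w=e_1/2$, let $E$ be the coordinate block of $\xi$, and set $s=c_2/\sqrt n$. By (9) and the Gaussian maximal inequality, for small $c_2\le1$,

$$\mathbb E\max_i|\zeta\cdot\xi_i|\le2s\sqrt{k\log(2N)}\le\frac1{20N}.$$

So, with probability at least $1/2$, we have $|\zeta\cdot\xi_i|\le1/(10N)$ for all $i$. On this event $\|\zeta\|^2=N^{-1}\sum_i(\zeta\cdot\xi_i)^2\le1/100$, and hence $\|w^*\|\le1$.

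Consider two support points. If their values of $U$ differ, their $\bar w$-scores differ by at least $\sqrt3/(4N)$, and $\zeta$ changes this difference by at most $1/(5N)$. If their values of $U$ agree, they tie under both $\bar w$ and $w^*$. The fixed oracle is therefore exact, and Lemma 3 gives minimax risk at least $ck/n$. □

### C. Proof of Theorem 3

We prove each term separately. For both distributions $\|x\|^2\le3d$ on the support, so Lemma 3 applies with $E=\mathbb R^d$.

*The comparison budget.* Take $\bar w=0$ and $s^2=1/(2\max(n,d))$, so that $ds^2=b/2$. By Markov's inequality, $\|w^*\|\le1$ with probability at least $1/2$. Use the exact oracle $Z=\mathrm{sign}(w^*\cdot(x-x'))$.

Fix a procedure. For each $z\in\{-1,1\}^m$, let $\widehat w_z$ be its output when its successive comparison queries are answered by the entries of $z$. Each $\widehat w_z$ is a label-only procedure. Run all of them with the same internal randomness and the same sequence of label noises as the real procedure. The real output then equals one of the $2^m$ vectors $\widehat w_z$.

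Set $t=2^{-m/d}/16$. Lemma 3(i) and a union bound give

$$\Pr\big[\|\widehat w-w^*\|\le ts\sqrt d\big]\le2^m(4t)^d\le\frac14 .$$

With probability at least $1/4$, therefore, $\|w^*\|\le1$ and the squared error exceeds $t^2s^2d$. Hence $\mathcal M(P)\ge b\,4^{-m/d}/2048$.

*The comparison noise.* Assume $\nu>0$, and let $\Delta=X-X'$ for independent $X,X'\sim P$. We choose $\bar w$ with $\|\bar w\|\le0.6$ such that

$$\Pr[\Delta\ne0,\ |\bar w\cdot\Delta|\le t]\le2t\qquad\text{for all }t\ge0. \tag{10}$$

For $P_{\rm box}$, take $\bar w=e_1/2$. For $P_{\rm Bool}$, take $\bar w=(2^{-1},\dots,2^{-d})$. In the second case, $x\mapsto\bar w\cdot x$ maps the cube bijectively onto $2^d$ points with spacing $2^{1-d}$, which gives (10).

Use the fixed oracle $Z=\mathrm{sign}(\bar w\cdot\Delta)$, and set

$$s=\min\Big\{\frac{\nu}{28\sqrt d},\ \frac1{\sqrt n}\Big\}.$$

The oracle errs only if $\Delta\ne0$ and $|\bar w\cdot\Delta|\le|\zeta\cdot\Delta|$. Given $\Delta$, the variable $\zeta\cdot\Delta$ is centered Gaussian with standard deviation at most $2s\sqrt{3d}$. By (10), the error rate averaged over $\zeta$ is at most $4s\sqrt{3d}\le\nu/4$.

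By Markov's inequality, the oracle is admissible with probability at least $3/4$. Also $\mathbb E\|\zeta\|^2\le28^{-2}$, so $\|\zeta\|\le0.4$ with probability at least $3/4$. Lemma 3(ii) now gives

$$\mathcal M(P)\ge\frac{ds^2}{1024}\ge c\min\{\nu^2,\,d/n\}\ge c\min\{\nu^2,\,b\}.$$

Averaging the two bounds proves the theorem. □
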